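\documentclass[aps,prx,a4paper,reprint,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator\tr{tr}
\DeclareMathOperator\vol{vol}
\DeclareMathOperator\rad{rad}
\DeclareMathOperator\diag{diag}
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\norm\lVert\rVert
\newcommand*\Ex{\mathbb E}
\newcommand*\Pb{\mathbb P}
\newcommand*\St{\mathcal S}
\newcommand*\Ball{\mathcal B}
\newcommand*\hel{\mathsf h}
\newcommand*\tp{^\intercal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Tight confidence ellipsoids for every measurement in quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the limit of many samples, the uncertainty of a tomographic estimate is described by an ellipsoid given by the Fisher information. For finite data this ellipsoid has carried no general guarantee, and the rigorous regions used in its place can be much larger. Here we prove that the Fisher ellipsoid is a rigorous confidence region once it is placed at the hedged maximum-likelihood estimate. This holds for every nonadaptive single-copy measurement scheme, every state of any rank, and every number of samples. For large dimension $d$, the required squared radius is $(1+o(1))d^2$, which is the value predicted by asymptotic theory. The volume radius of the region is locally minimax up to a universal factor, again for every scheme and every number of samples. We establish the same leading constant for likelihood-ratio regions, with an explicit threshold that does not depend on the number of samples. The proofs use that hedging limits the influence of each outcome at a cost proportional to $d$, which is small compared to the $d^2-1$ parameters being estimated.
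\end{abstract}

\maketitle

\section{Introduction}
Quantum state tomography turns measurement data into an estimate of a density operator. Any conclusion drawn from this estimate, such as a bound on a fidelity or a certificate of entanglement, needs an account of the statistical error. In the frequentist approach, the account is a confidence region: a set $C$, computed from the data, such that
\begin{equation}
    \Pb[\rho\in C]\ge 1-\delta
\end{equation}
whatever the true state $\rho$ is. Several constructions are available \cite{christandl,bk-lr,wang,guta}, and Ref.~\cite{almeida} compares some of them numerically.

De Gois and Kleinmann \cite{degois} ask three things of such a region: it should be (1) tight, (2) available for any measurement scheme, and (3) easy to report. From a vector Bernstein inequality they obtain two ellipsoids, $C_A$ and $C_B$, which meet the last two requirements. They prove tightness for structured measurements, in the sense of the worst-case sample cost. The shape of their ellipsoids does not depend on the data, however, while the actual fluctuations depend strongly on the state. This leaves open whether an ellipsoid can be tight for \emph{every} measurement scheme and near \emph{every} state.

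Asymptotic statistics offers two candidates, the Fisher ellipsoid and the likelihood-ratio region \cite{vaart}. For a system of dimension $d$, both are calibrated by a $\chi^2$ distribution with $D=d^2-1$ degrees of freedom, so their threshold is close to $D$. The usual justification is not available in tomography. Many outcomes are seen rarely or never, and the states of interest lie near the boundary of the state space, where the $\chi^2$ limit does not hold \cite{scholten}. Gaussian ellipsoids around the maximum-likelihood estimate can even have coverage close to zero \cite{mueller}. General finite-sample theories require regularity conditions and sufficiently many samples \cite{spokoiny,ostrovskii,kwon}.

For the likelihood-ratio region with $N$ samples, Blume-Kohout \cite{bk-lr} proved a threshold of about $2D\log N$ and announced one of order $D\log D$ for independent measurements. Recent confidence sequences also pay a logarithm in $N$ \cite{litseng}, and bounds for multinomial data grow with the number of outcomes \cite{agrawal}. In other models such losses are real: in logistic regression, the worst-case threshold does grow with $N$ \cite{chardon}.

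We show that, in tomography, both candidates are valid with their asymptotic threshold, up to terms of lower order in $d$. No condition is placed on the state, on the number of samples, or on the measurement operators. The only modification is that the ellipsoid is built at the hedged maximum-likelihood estimate \cite{bk-hedged}. The result is an ellipsoid that meets all three requirements for every nonadaptive single-copy scheme.

\section{State tomography and confidence regions}\label{sec:setting}
We consider $N$ copies of a state $\rho$ from the set $\St$ of density operators in dimension $d\ge2$. Copy $j$ is measured with nonzero operators $E_b\succcurlyeq0$, $b\in O_j$, which sum to the identity. The label sets $O_j$ are finite and pairwise disjoint, and an unrestricted sum over $b$ runs through all of them. The measurements are fixed in advance and are otherwise arbitrary. This includes repeated settings, randomly drawn settings, and tomographically incomplete schemes.

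We write $p_b(X)=\tr(E_bX)$. The data are independent outcomes $b_1,\dotsc,b_N$, where $b_j\in O_j$ occurs with probability $p_{b_j}(\rho)$. The log-likelihood of a state $\tau$ is $\ell(\tau)=\sum_j\log p_{b_j}(\tau)$. For $\tau\succ0$, the Fisher information of the whole experiment is the quadratic form
\begin{equation}\label{eq:fisher}
    \norm{X}_\tau^2=\sum_b\frac{\tr(E_bX)^2}{\tr(E_b\tau)} .
\end{equation}
The hedged maximum-likelihood estimate with parameter $\beta>0$ is \cite{bk-hedged}
\begin{equation}\label{eq:hedged}
    \hat\rho=\operatorname*{arg\,max}_{\tau\in\St}\,\big[\ell(\tau)+\beta\log\det\tau\big].
\end{equation}
It is unique and has full rank. The two regions that we study are
\begin{align}
    C_F(t)&=\{\tau\mid\norm{\tau-\hat\rho}_{\hat\rho}^2\le t\},\\
    C_L(t)&=\{\tau\in\St\mid 2[\textstyle\max_\St\ell-\ell(\tau)]\le t\}.
\end{align}
Region $C_F$ is an ellipsoid in the space of Hermitian operators, or a cylinder if the scheme is incomplete. Region $C_L$ is the likelihood-ratio region.

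Some hedging is necessary for $C_F$. Suppose that a qubit is measured in its eigenbasis and has an eigenvalue $1/(100N)$. With probability at least $0.99$, the corresponding outcome never occurs. The unhedged estimate then assigns it probability zero, and the true state is infinitely far away according to Eq.~\eqref{eq:fisher}.

\section{Constructing the confidence regions}
It remains to choose the thresholds. Throughout, $0<\delta\le1/2$ and
\begin{equation}
    L=\log(2/\delta),\qquad\kappa=1+1/\beta .
\end{equation}
All statements in this section hold for every scheme of Sec.~\ref{sec:setting}, every $N$, and every $\rho\in\St$.

Our main result is Theorem~\ref{thm:ellipsoid} in App.~\ref{ap:ellipsoid}. It states that, for $\beta\ge10^4L$,
\begin{equation}\label{eq:tF}
\begin{gathered}
    \Pb\big[\norm{\rho-\hat\rho}_{\hat\rho}^2\le t_F\big]\ge1-\delta,\\
    t_F=\big(1+25\sqrt{L/\beta}\big)D+13\beta d .
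\end{gathered}
\end{equation}
The choice $\beta=\max\{10^4L,\,d^{2/3}L^{1/3}\}$ gives
\begin{equation}\label{eq:tF-order}
    t_F=d^2+O\big(d^{5/3}L^{1/3}+dL\big),
\end{equation}
which is $(1+o(1))d^2$ whenever $L=o(d)$. The mean obeys a bound with much smaller constants. For $\beta>1$ and $\theta=\beta^{-1/2}$, we have $\Ex\norm{\rho-\hat\rho}_{\hat\rho}^2\le m_\beta$, where
\begin{equation}\label{eq:mean}
    \sqrt{m_\beta}=\sqrt{\kappa\,\frac{(1+\theta)\kappa^3D+\beta d}{1-\theta}}+\theta\kappa^3\sqrt D .
\end{equation}
For $\beta=d^{2/3}$ this is $m_\beta=d^2+O(d^{5/3})$. To leading order in $d$, the mean squared error therefore never exceeds its asymptotic Cram\'er--Rao value $D$.

The second result is Theorem~\ref{thm:lr} in App.~\ref{ap:lr}. Take any $\beta\ge6$ and $0<\alpha<1$, and let $D'=\kappa^{14}D$. Then $C_L(t_L)$ has confidence level $1-\delta$, where
\begin{multline}\label{eq:tL}
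    (1-\alpha)\,t_L=D'+2\sqrt{D'L}+2L+2\beta d\log(1/\alpha)\\
    +2\alpha\big(1+2\sqrt{L/D'}\big)(\beta d+L).
\end{multline}
Here, $\alpha$ and $\beta$ enter only through the threshold, and Table~\ref{tab:tL} lists some values. For $L\le d^2$, the choice $\alpha=1/d$ and $\beta=6\sqrt{d/\log d}$ gives
\begin{equation}
    t_L=d^2+2d\sqrt L+2L+O\big(d^{3/2}\sqrt{\log d}\big).
\end{equation}
The first three terms are the standard bound on a $\chi^2$ quantile \cite{laurent}.

\begin{table}
\begin{tabular}{cccc}\toprule
    qubits & $\beta$ & $\alpha$ & $t_L/D$\\\midrule
    6 & 18 & 0.14 & 3.99\\
    8 & 30 & 0.09 & 2.41\\
    10 & 50 & 0.05 & 1.71\\
    12 & 90 & 0.03 & 1.37\\\bottomrule
\end{tabular}
\caption{Thresholds from Eq.~\eqref{eq:tL} at confidence level $0.99$, valid for all schemes and all $N$. The $\chi^2$ approximation corresponds to $t/D\approx1$. The threshold proved in Ref.~\cite{bk-lr}, which also covers collective measurements, has $t/D>27$ for $N\ge10^6$.}
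\label{tab:tL}
\end{table}

Both results have the same origin. Deleting one outcome changes the hedged estimate by at most a factor $\kappa$ in the operator order, whatever the data are. Hence no predicted probability changes by more than this factor, and second-order expansions become accurate for large $\beta$. The price of hedging is a term of order $\beta d$. Since there are about $d^2$ parameters, both errors are small in the range $1\ll\beta\ll d$.

A classical die with $d$ faces has only $d-1$ parameters, so there is no such range. Indeed, if a fair die is thrown $d$ times, the counts are asymptotically Poisson variables $n$ of mean one. The likelihood-ratio statistic is then about $2d\,\Ex[n\log n]\approx1.15\,d$, and the $\chi^2$ threshold fails already at leading order.

For $C_F$, we turn this stability into a tail bound by comparing the estimate with its leave-one-out versions. For $C_L$, we replace the outcomes one at a time by suitable averages.

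\section{Usage}
Suppose that setting $s$, with operators $E_{a|s}$, is measured $n_s$ times. Let $\boldsymbol e_{a|s}$ be the coordinate vector of $E_{a|s}$ in an orthonormal basis of the Hermitian operators. The ellipsoid is obtained as follows.
\begin{enumerate}
    \item Before looking at the data, fix $\delta$, $\beta$, and the threshold. One can use $t=t_F$ or, by Markov's inequality, $t=m_\beta/\delta$.
    \item Find $\hat\rho$ from the concave maximisation in Eq.~\eqref{eq:hedged}.
    \item Form $F=\sum_{s,a}n_s\,\boldsymbol e_{a|s}\boldsymbol e_{a|s}\tp/\tr(E_{a|s}\hat\rho)$.
    \item Diagonalise $F$. An eigenvector with eigenvalue $\xi$ gives a semiaxis of length $\sqrt{t/\xi}$.
\end{enumerate}
The scheme and the centre determine the shape, so it suffices to report $\hat\rho$ and $t$. Both $C_F\cap\St$ and $C_L$ are convex. They can replace $C_A$ and $C_B$ in the programs of Ref.~\cite{degois} that bound fidelities and certify entanglement. The thresholds also apply to process tomography (Remark~\ref{rem:slices}).

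\section{Performance analysis}
The leading terms of $t_F$ and $t_L$ cannot be improved. For a repeated, tomographically complete measurement and a state of full rank, both statistics converge in distribution to $\chi^2_D$ as $N\to\infty$ \cite{vaart}. A threshold that is valid for all $N$ is therefore at least the $1-\delta$ quantile of $\chi^2_D$, which exceeds $D-1$. In the ratio test of Refs.~\cite{almeida,degois}, region $C_F$ thus approaches $100\%$ for such states when first $N$ and then $d$ become large.

One may still ask whether a region of a different shape could be much smaller, in particular for few samples or near the boundary. We measure size by the volume radius $\rad C=\vol(C\cap\St)^{1/D}$, with $\vol$ the Hilbert--Schmidt volume. In App.~\ref{ap:volume} we define a statistical neighbourhood of each state $\rho$ and denote its volume radius by $r(\rho)$. With probability at least $1-\delta$,
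\begin{equation}
    \rad C_F(t_F)\le4\,(t_F/D)\,r(\rho),
\end{equation}
and by Eq.~\eqref{eq:tF-order} the prefactor is bounded by a universal constant for $L\le d$. Conversely, take any confidence region of level at least $3/4$. Then the neighbourhood of every state contains a state $\tau$ at which this region has volume radius at least $c\,r(\tau)$ with probability at least $1/2$. Here $c>0$ is universal (Theorem~\ref{thm:volume}). In this local sense, the ellipsoid is optimal for every scheme and every $N$.

Finally, we compare $C_F$ with $C_A$ and $C_B$. Let $R$ be the geometric mean of the semiaxes of $C_F(t)$, divided by the same quantity for $C_A$ or $C_B$. For every complete scheme and every data set (App.~\ref{ap:comparison}),
\begin{equation}\label{eq:ratio}
    R^2\le\frac{t}{2d^2\log(8/\delta)} .
\end{equation}
The gain can be exponentially larger, because $C_F$ adapts to the state. Consider the Pauli-bases measurement on a product state of $q$ qubits, each with Bloch vector $(0,0,z)$, $\abs z<1$. For $N\to\infty$, the right-hand side of Eq.~\eqref{eq:ratio} can then be multiplied by $(1-z^2)^{q/4}$. As an example, take $q=8$, $z=0.98$, and $\delta=0.1$. Equation~\eqref{eq:mean} gives $m_{40}<2.2D$, so $t=22D$ is valid. Even with this conservative threshold, $C_A$ and $C_B$ asymptotically need more than $250$ times as many samples to reach the volume of $C_F$.

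\section{Conclusions}
The Fisher ellipsoid at the hedged estimate and the likelihood-ratio region are rigorous confidence regions for all nonadaptive single-copy schemes, with thresholds that agree with asymptotic theory to leading order in $d$. Moreover, insisting on an ellipsoid costs at most a universal factor in the locally minimax volume radius.

Some limitations remain. The constants in Eq.~\eqref{eq:tF} were chosen to keep the proof short, and $t_F$ comes close to $D$ only in dimensions beyond present experiments. At current sizes, Eqs.~\eqref{eq:mean} and \eqref{eq:tL} are the useful bounds. Optimal volume does not imply an optimal diameter in a given norm. Lastly, the proofs use independence and do not cover adaptive or collective measurements.

\appendix
\onecolumngrid

\section{Confidence regions from the stability of hedged estimates}
Section~\ref{ap:stability} contains the stability property on which both thresholds rest. The ellipsoid is treated in Section~\ref{ap:ellipsoid} and the likelihood-ratio region in Section~\ref{ap:lr}. These two sections can be read independently.

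We use several established ideas. The control of Hessians by the logarithmic barrier is that of Ref.~\cite{nesterov}. Leave-one-out stability is a standard route to risk bounds \cite{bousquet,mourtada}, and leverage scores of barrier-regularised likelihoods appear in portfolio selection \cite{jezequel}. Our passage from the mean to higher moments is in the spirit of Stein's method \cite{chatterjee-stein}, and Section~\ref{ap:lr} is a form of Lindeberg's replacement argument \cite{chatterjee-lind}. All the estimates that we need are proved below.

\subsection{Stability of hedged maximisers}\label{ap:stability}
We identify the traceless Hermitian operators with $\mathbb R^D$, and all gradients and Hessians refer to this space. For a matrix $H\succ0$, we write $\norm v_H^2=v\tp Hv$. For a state $\tau\succ0$, define vectors $x_b^\tau$ and a matrix $B_\tau\succ0$ by
\begin{equation}
    x_b^\tau\cdot v=\frac{p_b(v)}{p_b(\tau)},\qquad v\tp B_\tau v=\tr(\tau^{-1}v\tau^{-1}v).
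\end{equation}
Then $\log p_b$ has gradient $x_b^\tau$ and Hessian $-x_b^\tau(x_b^\tau)\tp$, and $\log\det$ has Hessian $-B_\tau$. The number $x_b^\tau\cdot v$ is a convex combination of the eigenvalues of $\tau^{-1/2}v\tau^{-1/2}$, whose squares sum to $v\tp B_\tau v$. Hence
\begin{equation}\label{eq:dominate}
    x_b^\tau(x_b^\tau)\tp\preccurlyeq B_\tau .
\end{equation}
Moreover, if $a\tau\preccurlyeq\tau'\preccurlyeq a'\tau$ with $a>0$, then
\begin{equation}\label{eq:compare}
    x_b^{\tau'}=\vartheta_b\,x_b^\tau\ \text{ with }\ \frac1{a'}\le\vartheta_b\le\frac1a,
    \qquad \frac{B_\tau}{a'^2}\preccurlyeq B_{\tau'}\preccurlyeq\frac{B_\tau}{a^2}.
\end{equation}
The second statement holds because $\tr(PvQv)$ is increasing in each of $P,Q\succcurlyeq0$. We write $\tau'\sim\tau$ if $\kappa^{-1}\tau\preccurlyeq\tau'\preccurlyeq\kappa\tau$. This relation is symmetric.

\begin{lemma}\label{lem:stable}
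Let $g$ and $\phi$ be smooth concave functions on the states of full rank, both bounded above. Suppose that $\nabla\phi(\tau)$ is a convex combination of the vectors $x_b^\tau$ for every $\tau$. Then $F^\circ=\beta\log\det+g$ and $F^\circ+\phi$ have unique maximisers $\sigma^\circ$ and $\sigma$, and $\sigma^\circ\sim\sigma$.
\end{lemma}
\begin{proof}
Both functions are strictly concave and tend to $-\infty$ at the boundary. So their maximisers exist, are unique, and are stationary points. Suppose that $\Delta=\sigma^\circ-\sigma\ne0$ and let $\mu_k>-1$ be the eigenvalues of $\sigma^{-1/2}\Delta\sigma^{-1/2}$. Stationarity and the concavity of $g$ give
\begin{equation}
    s\coloneqq-\nabla\phi(\sigma)\cdot\Delta
    =[\nabla F^\circ(\sigma)-\nabla F^\circ(\sigma^\circ)]\cdot\Delta
    \ge\beta\tr\big[(\sigma^{-1}-(\sigma^\circ)^{-1})\Delta\big]
    =\beta\sum_k\frac{\mu_k^2}{1+\mu_k}>0 .
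\end{equation}
Let $\mu=-\min_k\mu_k$. The assumption on $\nabla\phi$ gives $s\le\mu$. Thus $0<\mu<1$ and $\beta\mu^2/(1-\mu)\le\mu$, that is, $\mu\le1/(\beta+1)$. It follows that $\beta\mu_k^2/(1+\mu_k)\le s\le1/(\beta+1)$ for every $k$, and so $\mu_k\le1/\beta$. Together, $\kappa^{-1}\le1+\mu_k\le\kappa$.
\end{proof}

\subsection{The Fisher ellipsoid}\label{ap:ellipsoid}

\begin{theorem}\label{thm:ellipsoid}
Consider any scheme of Sec.~\ref{sec:setting}, any $N$, and any $\rho\in\St$, and let $W=\norm{\rho-\hat\rho}_{\hat\rho}^2$. If $\beta>1$, then $\Ex W\le m_\beta$, with $m_\beta$ from Eq.~\eqref{eq:mean}. If $\beta\ge10^4L$, then
\begin{equation}
    \Pb\Big[W>\big(1+25\sqrt{L/\beta}\big)D+13\beta d\Big]\le\delta .
\end{equation}
\end{theorem}

In this section, we abbreviate $\sigma=\hat\rho$, $p_b=p_b(\rho)$, $q_b=p_b(\sigma)$, and $x_b=x_b^\sigma$. Then
\begin{equation}
    W=\sum_b\frac{(p_b-q_b)^2}{q_b}=\sum_b\frac{p_b^2}{q_b}-N .
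\end{equation}
We also need
\begin{equation}
    H=\beta B_\sigma+\sum_ix_{b_i}x_{b_i}\tp,\qquad
    h_i=x_{b_i}\tp H^{-1}x_{b_i},\qquad
    A=\sum_bp_b\,x_bx_b\tp,\qquad
    K=\norm{H^{-1/2}AH^{-1/2}}_\mathrm{HS}.
\end{equation}
The matrix $H$ is the observed curvature of the hedged likelihood, and $K$ compares it with the expected curvature $A$. Note that $K$ is increasing in $A$ and in $H^{-1}$, and that $A\preccurlyeq KH$. From Eq.~\eqref{eq:dominate} and $\tr(H^{-1}H)=D$ we get
\begin{equation}\label{eq:leverage}
    \abs{x_b\cdot v}\le\frac{\norm v_H}{\sqrt\beta},\qquad h_i\le\frac1\beta,\qquad\sum_ih_i\le D .
\end{equation}

Let $\sigma_i$ be the hedged estimate computed without the outcome $b_i$. We define $W_i$, $H_i$, $A_i$, and $K_i$ as above, with $\sigma_i$ in place of $\sigma$ and with the term of $b_i$ omitted from $H_i$. The sums over $b$ in $W_i$ and $A_i$ still run through all $N$ measurements. None of these quantities depends on $b_i$. All expectations below are finite sums.

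\subsubsection{Deleting one outcome}

\begin{lemma}\label{lem:loo}
Let $\Delta_i=\sigma_i-\sigma$, $s_i=-x_{b_i}\cdot\Delta_i$, and $\eta_i=\kappa^3\sqrt{h_i/\beta}$. Then:
\begin{enumerate}
    \item[(a)] $\sigma_i\sim\sigma$ and $\kappa^{-3}H\preccurlyeq H_i\preccurlyeq\kappa^2H$.
    \item[(b)] $0\le s_i\le\min\{1/\beta,\kappa^3h_i\}$, $\ \norm{\Delta_i}_H\le\kappa^3\sqrt{h_i}$, and $-\eta_i\sigma\preccurlyeq\Delta_i\preccurlyeq\eta_i\sigma$.
    \item[(c)] Every vector $g$ satisfies $\big[\sum_i(g\cdot\Delta_i)^2\big]^{1/2}\le\big[1+(\kappa^3-1)\sqrt D\big]\norm g_{H^{-1}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:stable} gives $\sigma_i\sim\sigma$, and hence $s_i\le1/\beta$. Write $x=x_{b_i}$ and let $F^\circ$ be the hedged log-likelihood without $b_i$. Its negative Hessian at $\sigma$ is $H-xx\tp$. This matrix lies between $H/\kappa$ and $H$, because $xx\tp\preccurlyeq B_\sigma\preccurlyeq(H-xx\tp)/\beta$. By Eq.~\eqref{eq:compare}, the negative Hessian lies between $\kappa^{-3}H$ and $\kappa^2H$ on the whole segment from $\sigma$ to $\sigma_i$. This proves (a).

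Let $\tilde H$ be the average of the negative Hessian over the segment. The gradient of $F^\circ$ is $-x$ at $\sigma$ and zero at $\sigma_i$, so $\Delta_i=-\tilde H^{-1}x$. Consequently,
\begin{equation}\label{eq:newton}
    0\le s_i=x\tp\tilde H^{-1}x\le\kappa^3h_i,\qquad
    \norm{\Delta_i}_H\le\kappa^3\sqrt{h_i},\qquad
    \norm{\Delta_i+H^{-1}x}_H\le(\kappa^3-1)\sqrt{h_i}.
\end{equation}
The operator bound in (b) follows from $\beta B_\sigma\preccurlyeq H$. For (c), we combine the last inequality in Eq.~\eqref{eq:newton} with $\sum_i(g\tp H^{-1}x_{b_i})^2\le\norm g_{H^{-1}}^2$ and $\sum_ih_i\le D$.
\end{proof}

\subsubsection{A weighted leave-one-out inequality}
The error with which $\sigma_i$ predicts the omitted measurement is
\begin{equation}
    c_i=\sum_{b\in O_i}\frac{[p_b-p_b(\sigma_i)]^2}{p_b(\sigma_i)} .
\end{equation}
For $b\in O_i$, we have $p_b-q_b=[p_b-p_b(\sigma_i)]+q_b\,x_b\cdot\Delta_i$, as well as $1/q_b\le\kappa/p_b(\sigma_i)$ and $\abs{x_b\cdot\Delta_i}\le\eta_i$. Since $\sum_i\eta_i^2\le\kappa^6D/\beta$, the triangle inequality gives
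\begin{equation}\label{eq:Wc}
    \sqrt W\le\Big(\kappa\sum_ic_i\Big)^{1/2}+\kappa^3\sqrt{D/\beta}.
\end{equation}

\begin{lemma}\label{lem:weighted}
Let $f$ and $f_1,\dotsc,f_N$ be positive functions of the data, where $f_i$ does not depend on $b_i$. Let $0<\theta<1$ and suppose that $\epsilon_i=1-(1-s_i)f/f_i$ always satisfies $\epsilon_i\le\theta$. Then
\begin{equation}\label{eq:weighted}
    (1-\theta)\,\Ex\sum_if_ic_i\le(\kappa^3D+\beta d)\,\Ex f+\frac1\theta\,\Ex\sum_if_i\epsilon_i^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $r_i=p_{b_i}/p_{b_i}(\sigma_i)$, which is almost surely positive. If we condition on all outcomes other than $b_i$, then $r_i-1$ has mean $c_i$ and $1/r_i$ has mean at most one. Hence
\begin{equation}\label{eq:stein}
    \Ex[f_i(r_i-1)]=\Ex[f_ic_i],\qquad\Ex[f_i(r_i-2+1/r_i)]\le\Ex[f_ic_i].
\end{equation}
Stationarity of $\sigma$ in the direction $\rho-\sigma$ reads
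\begin{equation}
    \sum_i\Big(\frac{p_{b_i}}{q_{b_i}}-1\Big)=\beta d-\beta\tr(\sigma^{-1}\rho)\le\beta d .
\end{equation}
Because $p_{b_i}/q_{b_i}=(1-s_i)r_i$, this gives $\sum_i(1-s_i)(r_i-1)\le\beta d+\sum_is_i\le\beta d+\kappa^3D$. We multiply by $f$ and use $(1-s_i)f=f_i-f_i\epsilon_i$ to obtain
\begin{equation}\label{eq:pointwise}
    \sum_if_i(r_i-1)\le(\kappa^3D+\beta d)f+\sum_if_i\epsilon_i(r_i-1).
\end{equation}
For $r>0$ and $\epsilon\le\theta$, the inequality of arithmetic and geometric means yields
\begin{equation}
    \epsilon(r-1)-\theta\Big(r-2+\frac1r\Big)
    =2\theta-\epsilon-(\theta-\epsilon)r-\frac\theta r
    \le\big(\sqrt\theta-\sqrt{\theta-\epsilon}\big)^2\le\frac{\epsilon^2}\theta .
\end{equation}
We insert this into Eq.~\eqref{eq:pointwise}, take expectations, and apply Eq.~\eqref{eq:stein}.
\end{proof}

For $f=f_i=1$, we have $\epsilon_i=s_i\le1/\beta$ and $\sum_i\epsilon_i^2\le\kappa^3D/\beta$. With $\theta=\beta^{-1/2}$, the lemma gives $(1-\theta)\,\Ex\sum_ic_i\le(1+\theta)\kappa^3D+\beta d$. Equation~\eqref{eq:Wc} and Minkowski's inequality then prove $\Ex W\le m_\beta$, the first part of Theorem~\ref{thm:ellipsoid}.

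\subsubsection{Observed and expected curvature}
For the tail bound, we would like to take a power of $W$ as the weight $f$. The effect of one outcome on $W$ depends on $K$, so we bound $K$ first.

\begin{lemma}\label{lem:K}
For every integer $m\ge0$,
\begin{equation}
    (\Ex K^{m+2})^{1/(m+2)}\le2\kappa^{9m+8}\big[\sqrt D+(\kappa^5-1)^2D\big].
\end{equation}
\end{lemma}
\begin{proof}
We have $K^2=\sum_i\sum_{b\in O_i}p_b\norm{A^{1/2}H^{-1}x_b}_2^2$. The inner sum is an average over an independent copy $b_i'$ of $b_i$. Exchanging $b_i$ and $b_i'$ gives
\begin{equation}\label{eq:swap}
    \Ex K^{m+2}=\sum_i\Ex\big[K'^m\norm{A'^{1/2}H'^{-1}x'_{b_i}}_2^2\big],
\end{equation}
where, in term $i$, primes refer to the data with $b_i$ replaced by $b_i'$.

Deleting outcome $i$ from either data set leaves the same data. Two applications of Lemma~\ref{lem:loo}(a) therefore give $\kappa^{-2}\sigma\preccurlyeq\sigma'\preccurlyeq\kappa^2\sigma$ and $\kappa^{-5}H\preccurlyeq H'\preccurlyeq\kappa^5H$. By Eq.~\eqref{eq:compare}, $x'_b=\vartheta_bx_b$ with $0<\vartheta_b\le\kappa^2$. Hence $A'\preccurlyeq\kappa^4A$ and $K'\le\kappa^9K$. Furthermore, $A\preccurlyeq KH$ implies
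\begin{equation}
    \norm{A^{1/2}H'^{-1}x_{b_i}}_2\le\norm{A^{1/2}H^{-1}x_{b_i}}_2+(\kappa^5-1)\sqrt{Kh_i},
\end{equation}
and $\sum_i\norm{A^{1/2}H^{-1}x_{b_i}}_2^2\le\tr(H^{-1}A)\le\sqrt D\,K$. Equation~\eqref{eq:swap} now gives
\begin{equation}
    \Ex K^{m+2}\le2\kappa^{9m+8}\big[\sqrt D+(\kappa^5-1)^2D\big]\,\Ex K^{m+1},
\end{equation}
and the claim follows from H\"older's inequality.
\end{proof}

\subsubsection{A stable majorant}
Let $V=\beta(1+K)$ and $Y=\max\{W,V\}$, and define $V_i$ and $Y_i$ in the same way from $K_i$ and $W_i$. Let $I$ be the indicator of the event $2V\ge Y$.

\begin{lemma}\label{lem:Y}
If $\beta\ge10^4$, then
\begin{equation}
    \abs{Y_i-Y}\le\frac{6Y}\beta,\qquad
    \sum_i(Y_i-Y)^2\le\frac{Y^2}\beta\Big(50+\frac D\beta+36DI\Big).
\end{equation}
\end{lemma}
\begin{proof}
We start with $W$. The identity $q+p^2/q=2p+(p-q)^2/q$ and Eq.~\eqref{eq:leverage} show that, for every $v$,
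\begin{equation}\label{eq:quad}
    \sum_b\Big(q_b+\frac{p_b^2}{q_b}\Big)(x_b\cdot v)^2\le\Big(2K+\frac W\beta\Big)\norm v_H^2\le\frac{3Y}\beta\norm v_H^2 .
\end{equation}
Since $p_b(\sigma_i)=q_b(1+x_b\cdot\Delta_i)$, we have the exact expansion $W_i-W=-g\cdot\Delta_i+R_i$, where
\begin{equation}
    g=\sum_b\frac{p_b^2}{q_b}x_b=\sum_b\Big[\frac{(p_b-q_b)^2}{q_b}+2(p_b-q_b)\Big]x_b,\qquad
    R_i=\sum_b\frac{p_b^2}{q_b}\,\frac{(x_b\cdot\Delta_i)^2}{1+x_b\cdot\Delta_i}.
\end{equation}
The second form of $g$ uses $\sum_bq_bx_b=0$. By Eqs.~\eqref{eq:leverage} and \eqref{eq:quad}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:loo},
\begin{equation}
    \norm g_{H^{-1}}\le\frac W{\sqrt\beta}+2\sqrt{\frac{3WY}\beta}\le\frac{4.5\,Y}{\sqrt\beta},\qquad
    0\le R_i\le\frac{3\kappa^7Yh_i}\beta\le\frac{4Yh_i}\beta .
\end{equation}
Parts (b) and (c) of Lemma~\ref{lem:loo}, together with $\sum_ih_i^2\le D/\beta$, now give
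\begin{equation}\label{eq:dW}
    \abs{W_i-W}\le\frac{5Y}\beta,\qquad
    \sum_i(W_i-W)^2\le\frac{Y^2}\beta\Big(5+\frac{18\sqrt D}\beta\Big)^2\le\frac{Y^2}\beta\Big(50+\frac D\beta\Big).
\end{equation}

We turn to $V$. We have $x_{b_i}x_{b_i}\tp\preccurlyeq h_iH$ and $h_i\le\eta_i\le\kappa^3/\beta$. Applying Eq.~\eqref{eq:compare} with $a=1-\eta_i$ and $a'=1+\eta_i$ to $A_i$ and $H_i$, we find
\begin{equation}
    \frac{(1-\eta_i)^2}{(1+\eta_i)^2}\,K\le K_i\le\frac{(1+\eta_i)^2}{(1-\eta_i)^3}\,K .
\end{equation}
Hence $\abs{V_i-V}\le6V\sqrt{h_i/\beta}$, so that
\begin{equation}\label{eq:dV}
    \abs{V_i-V}\le\frac{6Y}\beta,\qquad\sum_i(V_i-V)^2\le\frac{36DY^2}\beta .
\end{equation}
We always have $\abs{Y_i-Y}\le\max\{\abs{W_i-W},\abs{V_i-V}\}$, which settles the case $I=1$. If $I=0$, then $Y=W$ and $V<W/2$. The first inequalities in Eqs.~\eqref{eq:dW} and \eqref{eq:dV} then give $V_i\le W_i$. So $Y_i=W_i$ for all $i$, and Eq.~\eqref{eq:dW} suffices.
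\end{proof}

\subsubsection{The tail bound}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:ellipsoid}]
Let $k=\lceil\sqrt{\beta L}\rceil$ and $\gamma=k/\beta$. Since $L\ge1$ and $\beta\ge10^4L$,
\begin{equation}
    k\ge100,\qquad\gamma\le1.01\sqrt{L/\beta}\le0.0101,\qquad 1/\beta\le\gamma^2,\qquad L/k\le\gamma .
\end{equation}
Put $y=(\Ex Y^{k+1})^{1/(k+1)}$ and $\nu=(\Ex V^{k+1})^{1/(k+1)}$. We apply Lemma~\ref{lem:K} with $m=k-1$. As $\kappa^{9k}\le e^{9\gamma}\le1.1$ and $d\ge2$, it gives
\begin{equation}\label{eq:nu}
    \nu\le\beta+2.2\beta\,(d+26D/\beta^2)\le3\beta d+\gamma D .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
    y\le(1+21\gamma)D+12\beta d .
\end{equation}
If $y<4\nu$, this follows from Eq.~\eqref{eq:nu}. So assume $y\ge4\nu$.

We use Lemma~\ref{lem:weighted} with $f=Y^k$ and $f_i=Y_i^k$. By Lemma~\ref{lem:Y}, the numbers $z_i=k\abs{Y_i-Y}/Y$ are at most $6\gamma$. Both $f/f_i$ and $f_i/f$ are then at most $e^{1.001z_i}\le1+1.1z_i\le\min\{1+7\gamma,\,1.07\}$. Therefore $\abs{\epsilon_i}\le1.1(s_i+z_i)\le7\gamma$, and we may take $\theta=7\gamma$. Moreover,
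\begin{equation}
    \sum_is_i^2\le\kappa^3\gamma^2D,\qquad\sum_iz_i^2\le\gamma^2(50\beta+D+36k^2DI),
\end{equation}
and so
\begin{equation}
    \frac1\theta\sum_if_i\epsilon_i^2\le\frac{2.6f}{7\gamma}\sum_i(s_i^2+z_i^2)\le\gamma f\,(0.8D+19\beta+14k^2DI).
\end{equation}
We have $\Ex f\le y^k$ and $\Ex[fI]\le\Ex(2V)^k\le(2\nu)^k\le2^{-k}y^k$. Also $14k^22^{-k}\le0.01$, $19\gamma\le0.1d$, and $\kappa^3\le1+0.04\gamma$. Equation~\eqref{eq:weighted} thus becomes
\begin{equation}
    (1-7\gamma)\,\Ex\sum_if_ic_i\le\big[(1+\gamma)D+1.1\beta d\big]y^k .
\end{equation}
Next, we square Eq.~\eqref{eq:Wc}, using $(a+a')^2\le(1+\gamma)a^2+(1+1/\gamma)a'^2$. This gives $W\le(1+1.02\gamma)\sum_ic_i+1.02\gamma D$. Since $f\le(1+7\gamma)f_i$,
\begin{equation}
    \Ex[Y^kW]\le\frac{(1+1.02\gamma)(1+7\gamma)}{1-7\gamma}\big[(1+\gamma)D+1.1\beta d\big]y^k+1.02\gamma Dy^k
    \le\big[(1+20\gamma)D+2\beta d\big]y^k .
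\end{equation}
On the other hand, $Y^kW\ge Y^{k+1}-V^{k+1}$, so that $\Ex[Y^kW]\ge y^{k+1}-\nu^{k+1}\ge(y-\nu)y^k$. Hence $y\le\nu+(1+20\gamma)D+2\beta d$, and Eq.~\eqref{eq:nu} gives the claim.

By Markov's inequality, $\Pb[W>e^{L/k}y]\le\Pb[Y>e^{L/k}y]\le e^{-L}\le\delta$. Finally, Eq.~\eqref{eq:claim} and $e^{L/k}\le1+1.01\gamma$ show that $e^{L/k}y\le(1+25\sqrt{L/\beta})D+13\beta d$.
\end{proof}

\subsection{The likelihood-ratio region}\label{ap:lr}

\begin{theorem}\label{thm:lr}
Consider any scheme of Sec.~\ref{sec:setting}, any $N$, and any $\rho\in\St$, and let $\Lambda=\max_\St\ell-\ell(\rho)$. For $\beta\ge6$ and $0<\alpha<1$, the threshold in Eq.~\eqref{eq:tL} satisfies $\Pb[2\Lambda>t_L]\le\delta$.
\end{theorem}

Fix $0<\lambda<1$ and write again $p_b=p_b(\rho)$. To each copy we attach a random and a deterministic function,
\begin{equation}
    \ell_j(\tau)=\log\frac{p_{b_j}(\tau)}{p_{b_j}},\qquad
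    \phi_j(\tau)=\frac1\lambda\log\Ex\,e^{\lambda\ell_j(\tau)}=\frac1\lambda\log\sum_{b\in O_j}p_b^{1-\lambda}p_b(\tau)^\lambda .
\end{equation}
H\"older's inequality gives $\phi_j\le0$. The weights $w_b(\tau)=p_b^{1-\lambda}p_b(\tau)^\lambda e^{-\lambda\phi_j(\tau)}$ form a probability vector on $O_j$. Differentiation shows that
\begin{equation}
    \nabla\phi_j=\sum_{b\in O_j}w_bx_b,\qquad
    -\nabla^2\phi_j=(1-\lambda)\sum_{b\in O_j}w_b\,x_bx_b\tp+\lambda\,\nabla\phi_j\nabla\phi_j\tp,
\end{equation}
where all quantities are evaluated at the same state. In particular, $\phi_j$ is concave, and both $\ell_j$ and $\phi_j$ can serve as $\phi$ in Lemma~\ref{lem:stable}.

For $S\subseteq[N]=\{1,\dotsc,N\}$, define
\begin{equation}
    F_S=\beta\log\det+\sum_{j\in S}\ell_j+\sum_{j\notin S}\phi_j ,
\end{equation}
with maximiser $\sigma_S$ and maximum $U_S$. Note that $\sigma_\emptyset$ and $U_\emptyset$ are not random. The next lemma bounds the moment generating function of $2(U_{[N]}-U_\emptyset)$ by that of a $\chi^2$ variable with $D'=\kappa^{14}D$ degrees of freedom.

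\begin{lemma}\label{lem:mgf}
If $\beta\ge6$, then $\Ex\exp[\lambda(U_{[N]}-U_\emptyset)]\le(1-\lambda)^{-D'/2}$.
\end{lemma}
\begin{proof}
The negative Hessian of $F_S$ at $\tau$ is bounded below by
\begin{equation}
    G_S(\tau)=\beta B_\tau+\sum_{j\in S}x_{b_j}x_{b_j}\tp+(1-\lambda)\sum_{j\notin S}\sum_{b\in O_j}w_b\,x_bx_b\tp .
\end{equation}
If $\tau'\sim\tau$, then $w_b(\tau')\le\kappa^2w_b(\tau)$, and Eq.~\eqref{eq:compare} gives $G_S(\tau')\preccurlyeq\kappa^4G_S(\tau)$. Let $w_b^S$ and $h_b^S$ denote $w_b$ and $x_b\tp G_S^{-1}x_b$ evaluated at $\sigma_S$. From $\tr(G_S^{-1}G_S)=D$ we get
\begin{equation}\label{eq:budget}
    \sum_{j\in S}h_{b_j}^S+(1-\lambda)\sum_{j\notin S}\sum_{b\in O_j}w_b^Sh_b^S\le D .
\end{equation}
We write $\psi_S=\log\Ex\,e^{\lambda U_S}$ and $\langle X\rangle_S=\Ex[Xe^{\lambda U_S-\psi_S}]$.

\emph{Replacing one term.} Fix $j\in S$ and let $S'=S\setminus\{j\}$. Let $F^\circ$ and $G^\circ$ be $F_S$ and $G_S$ with the $j$th term deleted. Let $\sigma^\circ$ and $U^\circ$ be the maximiser and the maximum of $F^\circ$, and let $h_b^\circ=x_b\tp(G^\circ)^{-1}x_b$, evaluated at $\sigma^\circ$. None of these depends on $b_j$. Equation~\eqref{eq:dominate} gives $h_b^\circ\le1/\beta$, and Lemma~\ref{lem:stable} gives $\sigma^\circ\sim\sigma_S$ and $\sigma^\circ\sim\sigma_{S'}$.

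Put $v=\sigma_S-\sigma^\circ$. On the segment from $\sigma^\circ$ to $\sigma_S$, the negative Hessian of $F^\circ$ is at least $\kappa^{-4}G^\circ(\sigma^\circ)$. Hence $F^\circ(\sigma_S)\le U^\circ-\frac12\kappa^{-4}\,v\tp G^\circ(\sigma^\circ)v$. By concavity, $\ell_j(\sigma_S)\le\ell_j(\sigma^\circ)+x_{b_j}^{\sigma^\circ}\cdot v$. Adding these bounds and maximising over $v$ gives the first of the inequalities
\begin{equation}\label{eq:sandwich}
    \lambda U_S\le\lambda U^\circ+\lambda\ell_j(\sigma^\circ)+\xi_{b_j},\qquad
    U_{S'}\ge U^\circ+\phi_j(\sigma^\circ),\qquad\text{where }\xi_b=\frac\lambda2\kappa^4h_b^\circ .
\end{equation}
The second one follows by evaluating $F_{S'}$ at $\sigma^\circ$. Averaging over $b_j$ with the other outcomes fixed, we deduce
\begin{equation}
    \Ex\,e^{\lambda U_S-\xi_{b_j}}\le\Ex\,e^{\lambda U_{S'}},\qquad
    \Ex\,e^{\lambda U_S}\le\Ex\Big[e^{\lambda U_{S'}}\sum_{b\in O_j}w_b(\sigma^\circ)e^{\xi_b}\Big].
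\end{equation}
To the first bound we apply Jensen's inequality. In the second we use $\log a\le a-1$ and $e^{\xi_b}-1\le\kappa\xi_b$, which holds because $\kappa^4\le2$ and so $\xi_b\le1/\beta$. The results are
\begin{equation}
    \psi_S-\psi_{S'}\le\langle\xi_{b_j}\rangle_S,\qquad
    \psi_S-\psi_{S'}\le\kappa\Big\langle\sum_{b\in O_j}w_b(\sigma^\circ)\xi_b\Big\rangle_{S'}.
\end{equation}
For $T\in\{S,S'\}$, Eq.~\eqref{eq:dominate} gives $G_T(\sigma_T)\preccurlyeq\kappa G^\circ(\sigma_T)\preccurlyeq\kappa^5G^\circ(\sigma^\circ)$. With Eq.~\eqref{eq:compare}, this yields $h_b^\circ\le\kappa^7h_b^T$. Also $w_b(\sigma^\circ)\le\kappa^2w_b^{S'}$. Therefore
\begin{equation}\label{eq:twobounds}
    \psi_S-\psi_{S'}\le\frac\lambda2\kappa^{14}
    \min\Big\{\langle h_{b_j}^S\rangle_S,\ \Big\langle\sum_{b\in O_j}w_b^{S'}h_b^{S'}\Big\rangle_{S'}\Big\}.
\end{equation}

\emph{Interpolation.} For arbitrary $S$ and $j$, let $\partial_j(S)=\psi_{S\cup\{j\}}-\psi_{S\setminus\{j\}}$. For $j\in S$, we use the first bound in Eq.~\eqref{eq:twobounds}. For $j\notin S$, we use the second bound for the pair $S\cup\{j\}$ and $S$. All averages are then $\langle\,\cdot\,\rangle_S$, and Eq.~\eqref{eq:budget} gives
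\begin{equation}\label{eq:sumpartial}
    \sum_{j\in S}\partial_j(S)+(1-\lambda)\sum_{j\notin S}\partial_j(S)\le\frac\lambda2D' .
\end{equation}
Now let $S$ contain each index independently with probability $u$, and let $\Psi(u)$ be the mean of $\psi_S$. Then $\Psi'(u)$ is the mean of $\sum_j\partial_j(S)$. Since $\partial_j(S)$ does not depend on whether $j\in S$, the mean of Eq.~\eqref{eq:sumpartial} reads $[u+(1-\lambda)(1-u)]\,\Psi'(u)\le\lambda D'/2$. Thus
\begin{equation}
    \psi_{[N]}-\lambda U_\emptyset=\Psi(1)-\Psi(0)\le\frac{D'}2\int_0^1\frac{\lambda\,\mathrm du}{1-\lambda(1-u)}=-\frac{D'}2\log(1-\lambda).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
It remains to remove the hedging. Let $\tau_*$ maximise $\ell$ on $\St$, and put $Z=-\sum_j\ell_j(\sigma_\emptyset)$. We evaluate $F_{[N]}$ at the state $(1-\alpha)\tau_*+\alpha\sigma_\emptyset\succcurlyeq\alpha\sigma_\emptyset$. The concavity of the $\ell_j$ gives
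\begin{equation}
    U_{[N]}\ge(1-\alpha)\Lambda-\alpha Z+\beta\log\det\sigma_\emptyset+\beta d\log\alpha .
\end{equation}
Since $\phi_j\le0$, we have $U_\emptyset\le\beta\log\det\sigma_\emptyset$. Hence
\begin{equation}\label{eq:unhedge}
    (1-\alpha)\Lambda\le U_{[N]}-U_\emptyset+\alpha Z+\beta d\log(1/\alpha).
\end{equation}

To control $Z$, let $\bar q_b=p_b(\sigma_\emptyset)$ and $a_j=\sum_{b\in O_j}w_b^\emptyset\,p_b/\bar q_b$. Stationarity of $\sigma_\emptyset$ in the direction $\rho-\sigma_\emptyset$ gives $\sum_j(a_j-1)\le\beta d$. From $w_b^\emptyset\ge p_b^{1-\lambda}\bar q_b^{\,\lambda}$ we get $\Ex\,e^{-(1-\lambda)\ell_j(\sigma_\emptyset)}\le a_j$. By independence,
\begin{equation}\label{eq:Z}
    \Ex\,e^{(1-\lambda)Z}\le\prod_ja_j\le e^{\beta d}.
\end{equation}

We now choose $\lambda$ such that $\lambda/(1-\lambda)=2\sqrt{L/D'}$ and apply Markov's inequality to Lemma~\ref{lem:mgf} and to Eq.~\eqref{eq:Z}. With probability at least $1-2e^{-L}=1-\delta$, both of the following hold:
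\begin{align}
    2(U_{[N]}-U_\emptyset)&\le\frac{2L-D'\log(1-\lambda)}\lambda\le\frac{2L}\lambda+D'+\frac{D'\lambda}{2(1-\lambda)}=D'+2\sqrt{D'L}+2L,\\
    Z&\le\frac{\beta d+L}{1-\lambda}=\big(1+2\sqrt{L/D'}\big)(\beta d+L).
\end{align}
On this event, Eq.~\eqref{eq:unhedge} gives $2\Lambda\le t_L$.
\end{proof}

\begin{remark}\label{rem:slices}
The proofs of Theorems~\ref{thm:ellipsoid} and \ref{thm:lr} remain valid if $\St$ is any compact $D$-dimensional affine section of the cone of positive semidefinite $d\times d$ matrices. The section must contain a matrix of full rank, and $\sum_{b\in O_j}p_b(\tau)=1$ must hold on it. This includes Choi matrices, and hence process tomography. It also includes the diagonal states, that is, mixtures of $d$ known distributions on a finite alphabet of any size. In that case, Eq.~\eqref{eq:mean} with a constant $\beta$ bounds the expected $\chi^2$ divergence per sample by $O(d/N)$. For the smaller Kullback--Leibler divergence and general densities, this rate was recently obtained in Ref.~\cite{compton}, with an estimator based on coverings.
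\end{remark}

\section{Performance analysis}
In Section~\ref{ap:volume}, we compare $C_F$ with arbitrary confidence regions. In Section~\ref{ap:comparison}, we compare it with the ellipsoids of Ref.~\cite{degois}.

\subsection{Local optimality of the volume}\label{ap:volume}
Define the Hellinger pseudometric of the experiment and its balls by
\begin{equation}
    \hel(\rho,\tau)^2=\sum_b\Big(\sqrt{p_b(\rho)}-\sqrt{p_b(\tau)}\Big)^2,\qquad
    \Ball(\rho,s)=\{\tau\in\St\mid\hel(\rho,\tau)^2\le s\}.
\end{equation}
The neighbourhood of $\rho$ mentioned in the main text is $\Ball(\rho,D)$, and $r(\rho)=\rad\Ball(\rho,D)$. The function $\hel(\rho,\cdot)^2$ is convex and vanishes at $\rho$. So, for $s>0$, the balls are convex and have positive volume, and contracting them towards $\rho$ gives
\begin{equation}\label{eq:doubling}
    \vol\Ball(\rho,as)\le a^D\vol\Ball(\rho,s)\qquad\text{for }a\ge1 .
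\end{equation}
Convexity is used in the same way in Ref.~\cite{compton}. The lower bound below combines it with the relation between volume and false coverage \cite{pratt} and with the existence of large symmetric subsets of convex bodies \cite{stein}.

\begin{theorem}\label{thm:volume}
There is a universal constant $c>0$ such that the following holds for every scheme, every $N$, and every $\rho\in\St$.
\begin{enumerate}
    \item[(a)] If $t\ge D$ and $\rho\in C_F(t)$, then $\rad C_F(t)\le4(t/D)\,r(\rho)$.
    \item[(b)] Let $C$ be any measurable confidence region of level at least $3/4$. Then there is a state $\tau\in\Ball(\rho,D)$ with $\Pb_\tau[\rad C\ge c\,r(\tau)]\ge1/2$, where $\Pb_\tau$ refers to the true state $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every state satisfies $\hel(\tau,\hat\rho)\le\norm{\tau-\hat\rho}_{\hat\rho}$. If $\rho\in C_F(t)$, the triangle inequality thus gives $C_F(t)\cap\St\subseteq\Ball(\rho,4t)$. Now (a) follows from Eq.~\eqref{eq:doubling}.

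For (b), let $\Ball=\Ball(\rho,D/24)$. By Fubini's theorem and convexity,
\begin{equation}
    \int_\Ball\vol\big(\Ball\cap(2\omega-\Ball)\big)\,\mathrm d\omega=2^{-D}(\vol\Ball)^2 .
\end{equation}
Hence there is a state $\omega\in\Ball$ for which $\Ball'=\Ball\cap(2\omega-\Ball)$ has volume at least $2^{-D}\vol\Ball\ge[r(\rho)/48]^D$. Each $\tau\in\Ball'$ satisfies $\tau\preccurlyeq2\omega$, and therefore
\begin{equation}
    \sum_{b:\,p_b(\omega)>0}\frac{[p_b(\tau)-p_b(\omega)]^2}{p_b(\omega)}\le(1+\sqrt2)^2\,\hel(\tau,\omega)^2\le6\cdot\frac{4D}{24}=D .
\end{equation}
So $\Pb_\tau$ has a density with respect to $\Pb_\omega$ whose second moment is at most $e^D$. By the Cauchy--Schwarz inequality, $\Pb_\omega[\mathcal A]\ge e^{-D}\,\Pb_\tau[\mathcal A]^2$ for every event $\mathcal A$.

Suppose that $\Pb_\tau[\rad C\le r_0]>1/2$ for all $\tau\in\Ball'$. Then the event $\mathcal A_\tau=\{\tau\in C\text{ and }\rad C\le r_0\}$ has $\Pb_\tau[\mathcal A_\tau]\ge1/4$, and
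\begin{equation}
    r_0^D\ge\int_{\Ball'}\Pb_\omega[\mathcal A_\tau]\,\mathrm d\tau\ge\frac1{16}\Big(\frac{r(\rho)}{48e}\Big)^D .
\end{equation}
Since $D\ge3$, this is false for $r_0=r(\rho)/(144e)$. For this $r_0$, some $\tau\in\Ball'$ must have $\Pb_\tau[\rad C>r_0]\ge1/2$. Finally, $\Ball(\tau,D)\subseteq\Ball(\rho,4D)$ gives $r(\tau)\le4r(\rho)$, so (b) holds with $c=1/(576e)$.
\end{proof}

\subsection{Comparison with linear-inversion ellipsoids}\label{ap:comparison}
We combine the settings of a complete scheme into one generalised measurement with weights $n_s/N$, as in Ref.~\cite{degois}. Let $M$ be its measurement map on the $d^2$-dimensional space of Hermitian operators, and let $M^+$ be any left-inverse. The regions $C_A$ and $C_B$ are translates of $\{X\mid\norm{JX}_2\le\epsilon\sigma_J\}$, where $J$ is the identity map for $C_A$ and $J=M$ for $C_B$. Here, $\sigma_J$ is the largest Euclidean norm of a column of $JM^+$, and $\epsilon^2\ge2\log(8/\delta)/N$ \cite{degois}.

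For a state $\tau\succ0$, let $Q=\diag(M\tau)$ and $\Phi_\tau=M\tp Q^{-1}M$. Then $N\Phi_\tau$ is the matrix of the form $\norm{\cdot}_\tau^2$. Since $Q^{-1/2}M\Phi_\tau^{-1}M\tp Q^{-1/2}$ is an orthogonal projection, we have $M\Phi_\tau^{-1}M\tp\preccurlyeq Q$, and hence $\Phi_\tau^{-1}\preccurlyeq M^+Q(M^+)\tp$. With $\tr Q=1$, this gives $\tr(J\Phi_\tau^{-1}J\tp)\le\sigma_J^2$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
    \det(J\tp J\Phi_\tau^{-1})^{1/d^2}\le\frac{\sigma_J^2}{d^2}.
\end{equation}
The squared ratio of the geometric means of the semiaxes is
\begin{equation}\label{eq:R}
    R^2=\frac t{N\epsilon^2\sigma_J^2}\det(J\tp J\Phi_{\hat\rho}^{-1})^{1/d^2},
\end{equation}
and Eq.~\eqref{eq:ratio} follows.

Now consider the Pauli-bases measurement on a qubit with Bloch vector $(0,0,z)$. For an operator $X$ with $\tr X=a_0$ and Pauli expectation values $a_1,a_2,a_3$, the Fisher information of a single copy is
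\begin{equation}
    \frac13\Big(2a_0^2+a_1^2+a_2^2+\frac{a_0^2-2za_0a_3+a_3^2}{1-z^2}\Big).
\end{equation}
The determinant of this form is $(1-z^2)^{-1}$ times its value at $z=0$. For a product state of $q$ such qubits, $\Phi$ is the $q$th tensor power of the single-qubit matrix, so its determinant grows by the factor $(1-z^2)^{-q4^{q-1}}$. We apply Eq.~\eqref{eq:amgm} at $z=0$ and use $d^2=4^q$ in Eq.~\eqref{eq:R}. Since $\hat\rho\to\rho$ almost surely, we obtain, with probability one,
\begin{equation}
    \limsup_{N\to\infty}R^2\le(1-z^2)^{q/4}\,\frac t{2d^2\log(8/\delta)} .
\end{equation}

\end{document}
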